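# Limits to joint time and discount optimality in Markov renewal decision problems with instantaneous actions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider finite Markov renewal decision problems in which instantaneous actions are given a small duration $\varepsilon$. All moments are assumed finite, and no ergodic set uses instantaneous actions only. Weeda's sensitive time and discount optimal policy is obtained by letting first the interest rate $s$ and then $\varepsilon$ tend to zero. We ask how much better a randomized, history dependent strategy, which knows $\varepsilon$ but not $s$, can do when both tend to zero jointly.

At every discount order $n\ge0$ its loss is at least $\kappa/(|F|-1)$ times that of Weeda's policy, where $|F|\ge2$ is the number of stationary policies and $\kappa=0.2905\ldots$ is an explicit constant. Hence joint $n$-discount optimality is attainable only if Weeda's policy already attains it. For unichain problems and $n=0$ the least loss is determined exactly. It is at most $\kappa$ times Weeda's loss, a bound achieved by acting at time $t$ as if the interest rate were $\kappa/t$. The constant $\kappa$ is best possible in both bounds. In unichain examples with $N$ states and at most two actions per state, the ratio of the two losses at order zero is at most $4\cdot2^{-N/3}$.

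KEY WORDS & PHRASES: *Markov renewal decision problems, instantaneous actions, sensitive discount optimality, history dependent strategies, minimax loss.*

## 1. INTRODUCTION

Optimality for small interest rates goes back to BLACKWELL [5]. It was refined by MILLER and VEINOTT [13] and VEINOTT [16], and carried over to Markov renewal programs by DENARDO [7]. WEEDA [17] replaced the zero duration of instantaneous actions by a small time $\varepsilon$. He expanded the return in $s$ and $\varepsilon$ and selected a stationary policy by maximizing the coefficients lexicographically. Stationary policies that are optimal for all small perturbations of the transition probabilities are studied by ABBAD and FILAR [1] and ALTMAN, AVRACHENKOV and FILAR [4]. Recent bounds on how small the interest rate must be in a fixed problem are given by ALLAMIGEON, GAUBERT, GRAND-CLÉMENT and KATZ [3].

Weeda's criterion is an iterated limit: $s$ has to be small in comparison with $\varepsilon$. But $\varepsilon$ stands for a time so short that it was first neglected altogether. One would therefore like a rule that is good for all small $s$ and $\varepsilon$, whatever their relative size. This report determines how far such an improvement is possible. We know of no earlier bound for non-stationary strategies in this joint limit.

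Consider a two-state example. State 2 has one action, which takes time 1, pays nothing and leads to state 1. In state 1 there is a choice.

- *Policy 1 (payment in advance):* an instantaneous action pays 1 and leads to state 2.
- *Policy 2 (payment on delivery):* an action of duration 1 pays 1 at its end and returns to state 1.

If the instantaneous action takes time $\varepsilon$, the returns from state 1 satisfy

$$v_1-v_2=\frac{e^{-s\varepsilon}}{1-e^{-s(1+\varepsilon)}}-\frac{e^{-s}}{1-e^{-s}}=1-\frac{\varepsilon}{(1+\varepsilon)s}+O(s+\varepsilon).\tag{1.1}$$

Weeda's criterion selects policy 2, which loses almost 1 when $\varepsilon\ll s$. Policy 1 loses an unbounded amount when $s\ll\varepsilon$. We shall see that the least loss any strategy can guarantee in the limit is

$$\kappa=\frac{\zeta^2}{1+\zeta}=0.2905\ldots,\qquad\text{where }\zeta>0,\quad\zeta^2e^\zeta=1.\tag{1.2}$$

In general, let $L_n(\pi)$ be the joint upper limit of $s^{-n}$ times the loss of a strategy $\pi$. Let $L_n^*$ be its infimum over all strategies, $\Delta_n$ its value for Weeda's policy, and $F$ the set of stationary policies. Under assumption 2.1 (finite moments, no purely instantaneous ergodic set) we prove the following.

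1. For every $n\ge0$, with no restriction on the chain structure, $L_n^*\ge\kappa\Delta_n/(|F|-1)$. A strategy that neither knows nor measures $\varepsilon$ cannot improve on $\Delta_n$ at all (theorem 4.1).
2. In unichain problems $L_0^*$ is given by an explicit minimax problem in at most $|F|-1$ switching times, and $L_0^*\le\kappa\Delta_0$ (theorem 5.1).
3. The constant $\kappa$ cannot be improved in either bound, and the second bound fails for multichain problems. The ratio $L_0^*/\Delta_0$ can be exponentially small in the number of states (section 6).

The main step shows that no strategy does better than a statistician who observes one exponential variable with mean $1/s$ and then chooses a stationary policy. It uses the constraints of the multichain linear program of DENARDO and FOX [8] and HORDIJK and KALLENBERG [10]. The statistical problem is then treated by two known devices: a decomposition into two-action problems, as in SCHERVISH [15], and the monotone procedures of KARLIN and RUBIN [11]. It is related to multislope ski rental, for which LOTKER, PATT-SHAMIR and RAWITZ [12] study competitive ratios, and to the prior-independent ski rental of HARTLINE, JOHNSEN and SHAH [9].

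## 2. MODEL FORMULATION AND PRELIMINARIES

Let $J$ be a set of $N$ states, with finite disjoint action sets $K(i)$ whose union is $K$. A *policy* is an element of $F=\prod_iK(i)$. We suppose $|F|\ge2$. An action $k$ determines, independently of the past, the joint law of its duration $\underline\tau$ and the next state. The transition probabilities form a $K\times J$ matrix $P$, which does not depend on $\varepsilon$.

**2.1. ASSUMPTION.** Each action is ordinary or instantaneous.

(i) The data of an ordinary action do not depend on $\varepsilon$. Its duration is positive with positive probability and has finite moments of all orders. Its expected income is distributed in time according to a signed measure on $[0,\infty)$ whose total variation has finite moments of all orders.

(ii) An instantaneous action $k$ takes time $\varepsilon$ and then pays $G^k(\varepsilon)$, where $G^k$ is analytic at $0$.

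(iii) Every policy uses an ordinary action in each of its ergodic sets.

This is the model of [17] with all moments finite.

Let $q(s,\varepsilon)$ and $Q_m(\varepsilon)$ be the $K\times J$ matrices with entries $E[e^{-s\underline\tau};\text{ next state }j]$ and $E[\underline\tau^m;\text{ next state }j]$. Let $g(s,\varepsilon)$ be the $K$-vector of discounted incomes. Put $U_{kj}=1$ if $k\in K(j)$ and $U_{kj}=0$ otherwise, and put $D=U-P$. A subscript $f$ on these arrays selects the rows used by $f$. We write $|\cdot|$ for the sum norm, $\|\cdot\|$ for the maximum norm, and $\delta_i$ for a unit row vector.

Throughout, $s\le s_0$ and $\varepsilon\le\varepsilon_0$, where $s_0,\varepsilon_0\le1$ may be decreased finitely often. Unless stated otherwise, constants in $O$-terms do not depend on $s$, $\varepsilon$, the time or the strategy.

Call $\varphi(s,\varepsilon)$ *expandable* if there are functions $\varphi_j$, analytic on $[0,\varepsilon_0]$, such that for every $n$

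$$\varphi(s,\varepsilon)=\sum_{j=0}^n\varphi_j(\varepsilon)s^j+O(s^{n+1})\qquad\text{uniformly in }\varepsilon\in[0,\varepsilon_0].$$

Both $q$ and $g$ are expandable. *In sections 2 and 3, expandability of $g$ is the only property of the incomes that is used.*

**2.2. DEFINITION.** A *strategy* $\pi$ prescribes, for each $\varepsilon>0$, a randomized choice of action depending on the states, actions and decision epochs observed so far. It does not depend on $s$. It is *$\varepsilon$-blind* if the prescription is independent of $\varepsilon$ and uses only states, actions and durations of ordinary actions.

With epochs $0=\underline t_0\le\underline t_1\le\cdots$, states $\underline i_\nu$ and actions $\underline k_\nu$, the return from state $i$ is

$$v_\pi(s,\varepsilon)_i=E\sum_\nu e^{-s\underline t_\nu}g_{\underline k_\nu}(s,\varepsilon).$$

For $s,\varepsilon>0$ the row sums of $q$ are less than one. By discounted dynamic programming (DENARDO [6]), one policy attains $v^*=\max_fv_f$ in all states, and

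$$A^*\overset{\rm def}=(U-q)v^*-g\ge0.$$

**2.3. DEFINITION.** For $n=0,1,\ldots$ the *joint loss of order $n$* is

$$L_n(\pi)=\lim_{\eta\downarrow0}\ \sup_{0<s,\varepsilon\le\eta}s^{-n}\|v^*(s,\varepsilon)-v_\pi(s,\varepsilon)\|\in[0,\infty].$$

We put $L_n^*=\inf_\pi L_n(\pi)$, and call $\pi$ *jointly $n$-discount optimal* if $L_n(\pi)=0$.

Given $\pi$, $\varepsilon$ and the initial state $i$, let $X_k(t)$ be the expected number of times that $k$ is chosen at epochs strictly before $t$. Let $\hat t$ be the first epoch $\ge t$, and $\mu(t)$ the law of the state at that epoch. Both $X(t)$ and $\mu(t)$ are row vectors.

**2.4. LEMMA.** *For $0\le t\le t'$ and $z\in\mathbb R^J$:*

(i) $|X(t')-X(t)|=O(t'-t+1)$ *and* $E(\hat t-t)=O(1)$;

(ii) $X(t)D=\delta_i-\mu(t)$ *and* $[X(t')-X(t)]Q_1=\int_t^{t'}\mu(u)\,du+O(1)$;

(iii) $(z-v_\pi)_i=\int_0^\infty se^{-st}X(t)\,[(U-q)z-g]\,dt$. *In particular* $v_\pi\le v^*$.

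PROOF. Put $J_0=\emptyset$. Let $J_{l+1}$ consist of the states all of whose instantaneous actions enter $J_l$ with positive probability. These sets increase. Each state outside their union has an instantaneous action that stays outside it, so assumption 2.1(iii) gives $J_N=J$.

Hence there are $p,\eta>0$ such that, after any history, one of the next $N$ actions lasts at least $\eta$ with probability at least $p$. A half-open interval of length $\eta$ therefore contains at most $N/p$ epochs in expectation. This gives the first estimate in (i). Moreover

$$E(\hat t-t)=E\sum_{\underline t_\nu<t}(\underline t_{\nu+1}-t)^+=O\Big(\sum_{l\ge0}\max_kE_k(\underline\tau-l)^+\Big)=O(1),$$

since second moments are finite.

The first identity in (ii) follows by telescoping $\sum_{\underline t_\nu<t}(\delta_{\underline i_\nu}-\delta_{\underline i_{\nu+1}})$. For the second, consider the process equal to $\delta_{\underline i_{\nu+1}}$ on $(\underline t_\nu,\underline t_{\nu+1}]$. Its expected integral from $\hat t$ to $\hat t'$ is $[X(t')-X(t)]Q_1$, and its expected integral from $t$ to $t'$ is $\int_t^{t'}\mu$. By (i) these differ by $O(1)$.

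For (iii), telescope $e^{-s\underline t_\nu}z_{\underline i_\nu}$ and use $e^{-s\underline t_\nu}=\int_{\underline t_\nu}^\infty se^{-st}dt$. □

We need Weeda's expansion ([17], theorem 3.1) with a remainder that is uniform in $\varepsilon$.

**2.5. LEMMA.** *For each $f\in F$ the function $sv_f$ is expandable.*

PROOF. Let $P_f^*$ be the Cesàro limit of the powers of $P_f$, and put $W=I-P_f^*+P_f^*/s$. Since $(I-P_f)P_f^*=0$, the matrix $(I-q_f)W$ is expandable, with constant term $I-P_f+Q_{1,f}(\varepsilon)P_f^*$.

Suppose that this term annihilates $z$ at $\varepsilon=0$. Then $P_f^*Q_{1,f}(0)P_f^*z=0$. On each ergodic set $P_f^*z$ is constant and the stationary mean duration is positive. So $P_f^*z$ vanishes on every ergodic set, and hence everywhere. It follows that $z=P_fz=P_f^*z=0$.

Thus $(I-q_f)W$ has an expandable inverse for small $s_0,\varepsilon_0$, and $sv_f=sW[(I-q_f)W]^{-1}g$. □

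Write $v_f\sim\sum_{j\ge-1}V_f^j(\varepsilon)s^j$. The Taylor coefficients of $V_f^j$ are the vectors $V_f(j,m)$ of [17].

Choose $\varepsilon_0$ so that, for each state $i$ and each pair $f,f'$, the first of the functions $(V_f^j-V_{f'}^j)_i$ that is not identically zero, if any, has no zero in $(0,\varepsilon_0]$. Let $f^\circ$ be optimal at $\varepsilon=\varepsilon_0$ along a sequence $s\downarrow0$. Then $f^\circ$ maximizes $(V_f^{-1}(\varepsilon)_i,V_f^0(\varepsilon)_i,\ldots)$ lexicographically, for all $i$ and all $\varepsilon\in(0,\varepsilon_0]$. The policies with this property form the set $F(\infty,\infty)$ of [17], and they all have the same expansion. We call $f^\circ$ *Weeda's policy* and put

$$\Delta_n=L_n(f^\circ).$$

Finally, write

$$A^\circ\overset{\rm def}=(U-q)v_{f^\circ}-g\sim\sum_{j\ge-1}\alpha^j(\varepsilon)s^j.$$

Let $\operatorname{ord}k$ be the least $j$ with $\alpha_k^j\not\equiv0$, or $\infty$ if there is none. The actions of $f^\circ$ have $A_k^\circ=0$. For fixed $\varepsilon>0$, the difference $v^*-v_{f^\circ}$ vanishes faster than any power of $s$, so $A^\circ$ has the same expansion as $A^*\ge0$. After decreasing $\varepsilon_0$ we therefore have

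$$\alpha_k^{\operatorname{ord}k}(\varepsilon)>0\qquad\text{for }0<\varepsilon\le\varepsilon_0,\quad\operatorname{ord}k<\infty.\tag{2.1}$$

## 3. A LOWER BOUND FOR THE LOSS OF ORDER ZERO

Put $\theta=1/s$ and

$$b_f=V_f^0(0)-V_{f^\circ}^0(0),\qquad c_f(\varepsilon)=V_{f^\circ}^{-1}(\varepsilon)-V_f^{-1}(\varepsilon)\ge0.$$

By lemma 2.5,

$$v_f-v_{f^\circ}=b_f-\theta c_f(\varepsilon)+O(s+\varepsilon).\tag{3.1}$$

Fix a state $i$ and define, for $\theta\ge0$,

$$\psi(\theta)=\psi_{i,\varepsilon}(\theta)=\max\{(b_f-\theta c_f(\varepsilon))_i:\ c_f(0)_i=0\}.$$

A policy with $c_f(0)_i>0$ is worse than $f^\circ$ in state $i$ for all small $s$ and $\varepsilon$. Hence

$$(v^*-v_{f^\circ})_i=\psi(\theta)+O(s+\varepsilon).\tag{3.2}$$

The function $\psi$ is convex, piecewise linear, non-negative and non-increasing. If $c_f(\varepsilon)_i=0$ for some $\varepsilon\in(0,\varepsilon_0]$, then this holds for all $\varepsilon$, and $(b_f)_i\le0$. So $\psi$ vanishes for large $\theta$, and

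$$\psi(\theta)=\sum_{l=1}^hd_l\,(1-\theta/\theta_l)^+,\qquad d_l>0,\quad0<\theta_1<\cdots<\theta_h,\quad h\le|F|-1.\tag{3.3}$$

Each $d_l$ is a difference of two of the numbers $(b_f)_i$, so it is bounded away from zero. Each $d_l/\theta_l$ is a difference of two slopes that are $O(\varepsilon)$. Therefore

$$1/\theta_l=O(\varepsilon).\tag{3.4}$$

The number $\psi(0)=\sum d_l$ does not depend on $\varepsilon$. By (3.2) and (3.4),

$$\Delta_0=\max_i\psi_{i,\varepsilon}(0).\tag{3.5}$$

Thus $\Delta_0$ is the amount by which $f^\circ$ falls short of the optimal bias at $\varepsilon=0$.

**3.1. DEFINITION.** For $x>0$ and $\tau\in[0,\infty]$ put

$$r(x,\tau)=(1-x)^++(x-1)(1-e^{-\tau/x})=\begin{cases}(1-x)e^{-\tau/x},&x\le1,\\(x-1)(1-e^{-\tau/x}),&x\ge1.\end{cases}$$

For switching times $0\le T_1\le\cdots\le T_h\le\infty$ put

$$S_T(\theta)=\sum_{l=1}^hd_l\,r(\theta/\theta_l,\,T_l/\theta_l),\qquad R(\psi)=\inf_T\ \sup_{\theta>0}S_T(\theta).$$

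**3.2. LEMMA.** *We have $\min_\tau\sup_xr(x,\tau)=\kappa$, attained at $\tau=\kappa$. Consequently $R(\psi)\ge\kappa d_l$ for every $l$, and the times $T_l=\kappa\theta_l$ give $S_T\le\kappa\psi(0)$.*

PROOF. For $x\ge1$ we have $r(x,\tau)\le\tau$, and $r(x,\tau)\to\tau$ as $x\to\infty$. For $x\le1$, $r$ is non-increasing in $\tau$. So it suffices to show that $\max_{x\le1}r(x,\kappa)=\kappa$.

The concave function $\log(1-x)-\kappa/x$ is maximal where $x^2=\kappa(1-x)$, that is, at $x=\zeta/(1+\zeta)$. There $r=e^{-\zeta}/(1+\zeta)=\kappa$ by (1.2). The consequences follow because $r\ge0$. □

**3.3. LEMMA.** *For every row vector $w\ge0$ indexed by $K$ there is a $z$ with $0\le z\le w$, $zD=0$ and $|w-z|=O(|wD|)$.*

PROOF. Choose $z$ with $|z|$ maximal subject to $0\le z\le w$ and $zD=0$. The support of $w-z$ then carries no non-zero $y\ge0$ with $yD=0$. By compactness, $|y|\le C|yD|$ for all $y\ge0$ carried by this support, with $C$ depending only on the support. There are finitely many supports. Take $y=w-z$. □

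**3.4. THEOREM.** *For every strategy $\pi$ and every state $i$,*

$$L_0(\pi)\ge\limsup_{\varepsilon\downarrow0}R(\psi_{i,\varepsilon}).$$

PROOF. Fix $\pi$, $i$ and $\varepsilon$. We may suppose $\psi(0)>0$. We construct switching times $T$, independent of $s$, for which $S_T(1/s)$ is essentially a lower bound on the loss.

*Step 1: solutions of the multichain linear program.* For $m\ge1$ let $I_m=[(m-1)^2,m^2)$, of length $H_m=2m-1$. By lemma 2.4 the increment $w_m=X(m^2)-X((m-1)^2)$ satisfies $|w_m|=O(m)$ and $|w_mD|\le2$. Let $z_m$ be given by lemma 3.3, so that $|w_m-z_m|=O(1)$. Put

$$x_m=\frac{z_m}{H_m},\qquad y_m=\frac1{H_m}\int_{I_m}X(t)\,dt-\sum_{m'<m}z_{m'}.$$

These vectors are non-negative, with $|x_m|=O(1)$ and $|y_m|=O(m)$. Let $\bar\mu_m$ be the average of $\mu$ over $I_m$. Lemma 2.4(ii) gives $y_mD=\delta_i-\bar\mu_m$ and $x_mQ_1=\bar\mu_m+O(1/m)$. Hence

$$x_mD=0,\qquad y_mD+x_mQ_1=\delta_i+O(1/m).\tag{3.6}$$

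Define

$$B_m(\theta)=(y_m+\theta x_m)A^*(1/\theta,\varepsilon)\ge0.$$

Apply lemma 2.4(iii) with $z=v^*$. On $I_m$, split $X(t)$ into $\sum_{m'<m}z_{m'}$ and a non-negative remainder with average $y_m$. The remainder contributes at least $sH_me^{-sm^2}y_mA^*$. The vector $z_m$ occurs for all $t\ge m^2$, so it contributes $e^{-sm^2}z_mA^*=sH_me^{-sm^2}\theta x_mA^*$. Thus

$$(v^*-v_\pi)_i\ge\sum_{m\ge1}sH_me^{-sm^2}B_m(\theta).\tag{3.7}$$

*Step 2: the form of $B_m$.* Write $v^*=\theta\gamma+u$ with $\gamma=V_{f^\circ}^{-1}(\varepsilon)$. By (3.2), applied to all states, $u=O(1)$ and

$$u_i=V_{f^\circ}^0(0)_i+\psi(\theta)+O(s+\varepsilon).$$

Substituting $U-q=D+sQ_1-\frac12s^2Q_2+O(s^3)$ and $g=g_0+sg_1+O(s^2)$ yields

$$A^*=\theta D\gamma+Du+a+s(Q_1u+a')+O(s^2),$$

where $a=Q_1\gamma-g_0$ and $a'=-\frac12Q_2\gamma-g_1$ are bounded and independent of $s$. Since $x_mD=0$,

$$B_m(\theta)=(y_mD+x_mQ_1)u+\theta(y_mD\gamma+x_ma)+y_ma+x_ma'+O(ms).$$

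By (3.6) there is therefore an affine function $\lambda_m$ such that

$$B_m(\theta)=\psi(\theta)+\lambda_m(\theta)+O(m^{-1/2}+\varepsilon)\qquad\text{for }\theta\ge\max(m^{3/2},1/s_0).\tag{3.8}$$

*Step 3: a statistical decision rule.* For $p\in[0,1]^h$ put

$$\rho(\theta,p)=\psi(\theta)+\sum_ld_lp_l(\theta/\theta_l-1).$$

Since $B_m\ge0$, the convex piecewise linear function $\psi+\lambda_m$ is at least $-O(m^{-1/2}+\varepsilon)$ on the half-line in (3.8). It attains its minimum there at some point $\tilde\theta$.

Put $p_l=0$ if $\theta_l<\tilde\theta$, and $p_l=1$ if $\theta_l>\tilde\theta$. If $\theta_l=\tilde\theta$ is the endpoint of the half-line, put $p_l=0$. If $\theta_l=\tilde\theta$ is an interior point, the right derivative of $\psi+\lambda_m$ there lies in $[0,d_l/\theta_l]$, and we choose $p_l$ so that it equals $p_ld_l/\theta_l$.

Call this vector $p^m$. Its components are non-decreasing in $l$, and $\rho(\tilde\theta,p^m)=0$. The affine function $\psi+\lambda_m-\rho(\cdot,p^m)$ has slope zero if $\tilde\theta$ is interior, and non-negative slope if $\tilde\theta$ is the endpoint. So on the half-line

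$$B_m(\theta)\ge\rho(\theta,p^m)-O(m^{-1/2}+\varepsilon).\tag{3.9}$$

Let $p(t)=p^m$ on $I_m$, and put

$$\bar\rho(\theta)=\int_0^\infty se^{-st}\rho(\theta,p(t))\,dt.$$

In (3.7) keep the terms with $m\le\theta^{2/3}$ and apply (3.9). For these $m$, the ratio of $sH_me^{-sm^2}$ to $\int_{I_m}se^{-st}dt$ lies between $e^{-2s^{1/3}}$ and $1$. As $m^{-1/2}\le t^{-1/4}$ on $I_m$, the error terms add up to $O(s^{1/4}+\varepsilon)$. As $0\le\rho=O(\theta)$, the omitted intervals contribute $O\big(\theta\exp(-s(\theta^{2/3}-1)^2)\big)=O(s)$ to $\bar\rho$. Hence

$$(v^*-v_\pi)_i\ge e^{-2s^{1/3}}\bar\rho(\theta)-O(s^{1/4}+\varepsilon).\tag{3.10}$$

*Step 4: switching times* (cf. [11]). Define $T_l\in[0,\infty]$ by

$$\int_0^{T_l}e^{-t/\theta_l}dt=\int_0^\infty p_l(t)e^{-t/\theta_l}dt.$$

The function $p_l-1_{[0,T_l)}$ is non-positive before $T_l$ and non-negative afterwards. The ratio $e^{-t/\theta}/e^{-t/\theta_l}$ increases in $t$ if $\theta>\theta_l$ and decreases if $\theta<\theta_l$. Comparing the ratio with its value at $T_l$ gives

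$$(\theta-\theta_l)\int_0^\infty\big(p_l(t)-1_{[0,T_l)}(t)\big)e^{-t/\theta}dt\ge0.\tag{3.11}$$

(If $T_l=\infty$, the integrand vanishes almost everywhere.) It follows that $\bar\rho\ge S_T$. Taking $\theta=\theta_{l+1}$ in (3.11) and using $p_{l+1}\ge p_l$ shows that $T_{l+1}\ge T_l$.

*Step 5: small values of $\theta$.* Let $L>L_0(\pi)$. By (3.10) there is a $\Theta$ such that, for all small $\varepsilon$, we have $S_T(\theta)\le L$ for $\theta\ge\Theta$.

Replace each $T_l$ by $\max(T_l,\sqrt{\theta_1})$. Since $\partial r/\partial\tau\le1$, this increases $S_T$ by at most $\psi(0)/\sqrt{\theta_1}$. For $\theta<\Theta<\theta_1$ the new times give $S_T(\theta)\le\psi(0)\exp(-\sqrt{\theta_1}/\Theta)$. By (3.4), $\theta_1\to\infty$ as $\varepsilon\downarrow0$. Hence $\limsup R(\psi_{i,\varepsilon})\le L$. □

**3.5. COROLLARY.** *Every strategy satisfies $\kappa\Delta_0\le(|F|-1)L_0(\pi)$.*

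PROOF. If $\psi(0)>0$, then by (3.3) some $d_l$ is at least $\psi(0)/(|F|-1)$. Apply lemma 3.2, theorem 3.4 and (3.5). □

The corollary also holds, trivially, for a problem with only one policy.

## 4. THE LOSS OF ORDER n

**4.1. THEOREM.** *Under assumption 2.1, for every $n\ge0$:*

(i) *every strategy satisfies $L_n(\pi)\ge\kappa\Delta_n/(|F|-1)$;*

(ii) *every $\varepsilon$-blind strategy satisfies $L_n(\pi)\ge\Delta_n$.*

PROOF. We may suppose $L_n(\pi)<\infty$. Fix an initial state and a sufficiently small $\varepsilon>0$, and put $X^s=\int_0^\infty se^{-st}X(t)\,dt$. By lemma 2.4(iii), each of the non-negative terms $s^{-n}X_k^sA_k^*$ stays bounded as $s\downarrow0$. Since $X_k^s\uparrow X_k(\infty)$, (2.1) implies

$$X_k(\infty)=0\ \text{ if }\operatorname{ord}k<n,\qquad X_k(\infty)<\infty\ \text{ if }\operatorname{ord}k=n.\tag{4.1}$$

(i) Form a reduced problem from the actions with $\operatorname{ord}k\ge n$. Keep their transition laws and give them the incomes $\tilde g=-s^{-n}A^\circ$, which are expandable. The policy set $\tilde F$ of this problem contains $f^\circ$. By (4.1), for small $\varepsilon$ the strategy $\pi$ almost surely uses only these actions.

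By lemma 2.4(iii) with $z=v_{f^\circ}$, the return of any strategy $\pi'$ of the reduced problem is

$$\tilde v_{\pi'}=s^{-n}(v_{\pi'}-v_{f^\circ}).$$

In particular $f^\circ$ is lexicographically maximal in the reduced problem as well. Put $\bar v=\max_{f\in\tilde F}v_f$, so that $v_\pi\le\bar v\le v^*$. Corollary 3.5, applied to the reduced problem, gives

$$\kappa\limsup s^{-n}\|\bar v-v_{f^\circ}\|\le(|\tilde F|-1)\limsup s^{-n}\|\bar v-v_\pi\|\le(|\tilde F|-1)L_n(\pi),$$

where the upper limits are joint.

If $\tilde F=F$, this is the assertion. Otherwise $|\tilde F|\le|F|-1$. Since also $\limsup s^{-n}\|v^*-\bar v\|\le L_n(\pi)$, we obtain

$$\kappa\Delta_n\le(\kappa+|F|-2)L_n(\pi)\le(|F|-1)L_n(\pi).$$

(ii) Under an $\varepsilon$-blind strategy the law of the sequence of actions, and hence $X(\infty)$, does not depend on $\varepsilon$. We have

$$s^{-n}(v_{f^\circ}-v_\pi)_i=\sum_{\operatorname{ord}k\ge n}X_k^s\,s^{-n}A_k^\circ.$$

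If $\operatorname{ord}k=n$, then $s^{-n}A_k^\circ\ge-O(s)$ by (2.1), and $X_k^s\le X_k(\infty)<\infty$. If $\operatorname{ord}k>n$, then $s^{-n}A_k^\circ=s\alpha_k^{n+1}+O(s^2)\ge-O(s^2)$, and $X_k^s=O(1/s)$ by lemma 2.4(i). So $v_\pi\le v_{f^\circ}+O(s^{n+1})$, with a constant that depends on $\pi$ but not on $\varepsilon$. This proves (ii). □

**4.2. COROLLARY.** *Under assumption 2.1, a jointly $n$-discount optimal strategy exists if and only if Weeda's policy is one. Likewise $L_n^*<\infty$ if and only if $\Delta_n<\infty$.*

## 5. THE LEAST LOSS IN UNICHAIN PROBLEMS

A problem is *unichain* if every policy has a single ergodic set. In that case the bound of theorem 3.4 is attained.

**5.1. THEOREM.** *In a unichain problem satisfying assumption 2.1, the function $\psi_{i,\varepsilon}=\psi_\varepsilon$ does not depend on $i$, and*

$$L_0^*=\limsup_{\varepsilon\downarrow0}R(\psi_\varepsilon)\le\kappa\Delta_0.$$

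*The value $L_0^*$ is attained by a strategy that changes its policy at most $|F|-1$ times, on a schedule depending only on $\varepsilon$.*

PROOF. All gain vectors are constant. Hence $\alpha^{-1}=DV_{f^\circ}^{-1}\equiv0$, and $\alpha=\alpha^0(0)$ is non-negative by (2.1).

Let $c_f(0)=0$. In the identity $(I-q_f)(v_{f^\circ}-v_f)=A_f^\circ$ put $\varepsilon=0$ and let $s\downarrow0$. This gives

$$(I-P_f)b_f=-\alpha_f.\tag{5.1}$$

Multiplying by $P_f^*$ shows that $\alpha_f$ vanishes on the ergodic set $C$ of $f$. So $b_f$ equals a constant $\beta$ on $C$. Also $b_f\le P_fb_f$, whence $b_f\le P_f^*b_f=\beta\mathbf1$.

Let $f'$ agree with $f$ on $C$ and with $f^\circ$ elsewhere. Then $v_{f'}=v_f$ on $C$, so $c_{f'}=c_f$. Moreover $\alpha_{f'}=0$, so (5.1) for $f'$ gives $b_{f'}=\beta\mathbf1\ge b_f$. The maximum defining $\psi$ may therefore be restricted to policies with a constant vector $b_f$. In particular it does not depend on $i$.

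Among these policies let $f_0,\ldots,f_h$ give the successive linear pieces of $\psi_\varepsilon$. By (3.1) and (3.3), in every state

$$v_{f_0}-v_{f^\circ}=\sum_ld_l(1-\theta/\theta_l)+O(s+\varepsilon),\qquad v_{f_l}-v_{f_{l-1}}=d_l(\theta/\theta_l-1)+O(s+\varepsilon).$$

Given switching times $T$, with $T_0=0$ and $T_{h+1}=\infty$, let $\pi$ use $f_l$ at the epochs in $[T_l,T_{l+1})$. Introduce the switches one at a time. The $l$-th switch changes the return by the expectation of $e^{-s\hat T_l}(v_{f_l}-v_{f_{l-1}})$, evaluated in the state at $\hat T_l$. By lemma 2.4(i), $Ee^{-s\hat T_l}=e^{-sT_l}+O(s)$. By (3.4), $s|\theta/\theta_l-1|=O(s+\varepsilon)$. So the change is

$$d_l(\theta/\theta_l-1)e^{-T_l/\theta}+O(s+\varepsilon),$$

which is also correct if $T_l=\infty$. Summing and using (3.2), we find

$$v^*-v_\pi=S_T(\theta)\mathbf1+O(s+\varepsilon),$$

uniformly in $T$.

For each $\varepsilon$ choose $T$ with $\sup_\theta S_T\le R(\psi_\varepsilon)+\varepsilon$. Then $L_0(\pi)\le\limsup R(\psi_\varepsilon)$, and theorem 3.4 shows that no strategy does better. The last inequality of the theorem follows from lemma 3.2 and (3.5). □

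By lemma 3.2, the times $T_l=\kappa\theta_l$ already guarantee $L_0\le\kappa\Delta_0$. The policy then in use at time $t$ attains $\psi_\varepsilon(t/\kappa)$. In other words, the decision maker acts at time $t$ as if the interest rate were $\kappa/t$.

## 6. THE SHARPNESS OF THE BOUNDS

With at most two actions per state, theorem 4.1 gives $L_0^*\ge\kappa2^{-N}\Delta_0$. We first show that an exponential factor is unavoidable. Constructions with exponentially many breakpoints are familiar in linear programming; see MURTY [14] and, for widely separated scales, ALLAMIGEON, BENCHIMOL, GAUBERT and JOSWIG [2]. Here exponentially many separated scales must also carry nearly equal shares of the loss.

**6.1. THEOREM.** *For each $M\ge2$ there is a unichain problem satisfying assumption 2.1, with $3M$ states and at most two actions per state, such that*

$$0<L_0^*\le2^{2-M}\Delta_0.$$

*One action is instantaneous and all others take time 1.*

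PROOF. *A recursion that counts scales.* Let $\Lambda$ be large and $\Lambda_l=\Lambda^{4^{M-l}}$, so that $\prod_{l'>l}\Lambda_{l'}\le\Lambda_l^{1/3}$. For $\xi\ge0$ put $y_0=1$, $z_0=\xi$, $w_M=0$ and

$$\begin{aligned}y_l&=\min\{y_{l-1}/\Lambda_l+z_{l-1},\ \Lambda_ly_{l-1}\},&&l=1,\ldots,M-1,\\z_l&=\min\{z_{l-1}/\Lambda_l+y_{l-1},\ \Lambda_lz_{l-1}\},&&l=1,\ldots,M-1,\\w_{l-1}&=\min\{\Lambda_lw_l+z_{l-1},\ w_l/\Lambda_l+2^{M-l}y_{l-1}\},&&l=M,\ldots,1.\end{aligned}\tag{6.1}$$

The function $w_0(\xi)$ is non-negative and non-decreasing. Taking the second term in every minimum gives the value $2^M-1$, independently of $\xi$. So $w_0\le2^M-1$.

For $0\le j<2^M$, put $\sigma_l=1$ if the binary digit of $j$ of weight $2^{M-l}$ is one, and $\sigma_l=-1$ otherwise. Put

$$\Pi_l=\prod_{l'\le l}\Lambda_{l'}^{\sigma_{l'}},\qquad\xi_j=\Pi_M^2.$$

Then $\xi_{j+1}/\xi_j\ge\Lambda^{8/3}>\Lambda^2$. We claim that

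$$w_0(\xi_j)\to j\qquad\text{as }\Lambda\to\infty.\tag{6.2}$$

First, $y_l\sim\Pi_l$ and $z_l\sim\xi_j/\Pi_l$ at $\xi=\xi_j$, for $0\le l<M$. This holds for $l=0$. If it holds for $l-1$, then $z_{l-1}/y_{l-1}\sim(\Pi_M/\Pi_{l-1})^2$, which is at least $\Lambda_l^{4/3}$ if $\sigma_l=1$ and at most $\Lambda_l^{-4/3}$ if $\sigma_l=-1$. In the first case $y_l\sim\Lambda_ly_{l-1}$ and $z_l\sim z_{l-1}/\Lambda_l$. The second case is symmetric.

Next, $w_l/\Pi_l\to j_l$, where $j_l=j\bmod2^{M-l}$. This holds for $l=M$. Assume it for $l$, and divide the two terms defining $w_{l-1}$ by $\Pi_{l-1}$. If $\sigma_l=1$, the first tends to infinity and the second to $j_l+2^{M-l}$. If $\sigma_l=-1$, the first tends to $j_l$, while the second has lower limit at least $2^{M-l}>j_l$. In both cases the minimum tends to $j_{l-1}$. This proves (6.2).

*The decision problem.* Take one state for each variable $y_l,z_l,w_l$ with $0\le l<M$. States $y_0$ and $z_0$ have a single action, leading to $w_0$. Every other state $e$ has one action for each term of its minimum in (6.1). If the variable $e'$ has coefficient $c$ in that term, the action moves to $e'$ with probability $c\lambda_e/\lambda_{e'}$. The constant $w_M=0$ is ignored, and the remaining probability leads to $w_0$. Here $\lambda_{y_0}=\lambda_{z_0}=1$. The other $\lambda_e>0$ are chosen successively, in the order of the recursion, so small that each action leads to $w_0$ with probability at least $1-1/\Lambda$.

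The action in $z_0$ is instantaneous and pays nothing. Every other action takes time 1 and pays 1. In $y_0$ the payment is made at the end of the action, and elsewhere at its beginning.

Every policy reaches $w_0$ within $3M$ steps from any state. So the problem is unichain and satisfies assumption 2.1.

Consider a cycle from $w_0$ back to $w_0$. Let $Y_f$ and $Z_f$ be the probabilities that it visits $y_0$ and $z_0$, and let $n_f$ be its expected number of ordinary actions. Then $1\le n_f\le n_f+Z_f\le1+3M/\Lambda$. Backward induction gives

$$\min_f(Y_f+\xi Z_f)=\lambda w_0(\xi),\qquad\lambda=\lambda_{w_0}.$$

The gain of $f$ is $n_f/(n_f+\varepsilon Z_f)$. The policy taking all second terms has $Z_f=0$, so $f^\circ$ has gain 1. At $\varepsilon=0$ an ordinary action starts at every integer time, and a long-run fraction $Y_f/n_f$ of the payments is delayed by one time unit. Hence $V_f^0(0)=\frac12-Y_f/n_f$. It follows that

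$$\psi_\varepsilon(\theta)=\text{const}-\lambda\Phi(\varepsilon\theta),\qquad\lambda\Phi(\xi)=\min_f\Big(\frac{Y_f}{n_f}+\frac{\xi Z_f}{n_f+\varepsilon Z_f}\Big).$$

As $\Lambda\to\infty$, we have $\Phi-w_0\to0$ uniformly in $\xi\ge0$ and $\varepsilon\le1$. Since $\psi_\varepsilon$ vanishes at infinity, (6.2) gives

$$\Delta_0=\lambda(2^M-1+o(1)).$$

*The switching times.* With the breakpoints of (3.3), take $T_l=\theta_l/\Lambda$. We have $r(x,1/\Lambda)\le1/\Lambda$ if $x\ge1$ or $x\le\Lambda^{-2}$, and $r(x,1/\Lambda)\le1-x$ in between. Therefore

$$S_T(\theta)\le\frac{\Delta_0}\Lambda+\sum_{\theta<\theta_l<\Lambda^2\theta}d_l(1-\theta/\theta_l)\le\frac{\Delta_0}\Lambda+\psi_\varepsilon(\theta)-\psi_\varepsilon(\Lambda^2\theta).$$

The interval $[\varepsilon\theta,\Lambda^2\varepsilon\theta]$ contains at most one $\xi_j$. By (6.2), monotonicity and $0\le w_0\le2^M-1$, the function $w_0$ increases over it by at most $2+o(1)$, uniformly in $\varepsilon$ and $\theta$. Theorem 5.1 now gives $L_0^*\le\lambda(2+o(1))$.

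Since $2/(2^M-1)<2^{2-M}$, a sufficiently large $\Lambda$ gives the upper bound. Positivity follows from corollary 3.5. □

We finally return to the example of section 1. It is unichain with $|F|=2$, and by (1.1)

$$\psi_\varepsilon(\theta)=(1-\theta/\theta_1)^+,\qquad\theta_1=(1+\varepsilon)/\varepsilon.$$

Hence $\Delta_0=1$ and $L_0^*=\kappa$. An optimal strategy asks for payment in advance until time $\kappa(1+\varepsilon)/\varepsilon$, and for payment on delivery afterwards. Theorems 4.1(i) and 5.1 both hold with equality, so $\kappa$ cannot be improved in either.

The example extends to every order $n$. Attach the payment of the instantaneous action to the start of the action in state 2; this leaves the returns from state 1 unchanged. Then replace each unit payment by payments $(-1)^j\binom nj$ made $j=0,\ldots,n$ time units later. Every loss is multiplied by $(1-e^{-s})^n$, so $\Delta_n=1$ and $L_n^*=\kappa$.

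The unichain condition in theorem 5.1 cannot be dropped. Let a new initial state have two instantaneous actions without income. The first leads to a copy of the example in which only policy 1 is available, and the second to a copy in which only policy 2 is available. The first action has $\operatorname{ord}k=-1$. By (4.1), a strategy with finite loss never uses it for small $\varepsilon$, and so has the return of $f^\circ$. Here $L_0^*=\Delta_0=1$.

We have not found a general formula for $L_n^*$ in multichain problems or for $n\ge1$. For two actions per state, the base of the exponential in the largest ratio $\Delta_0/L_0^*$ is located only between $2^{1/3}$ and $2$.
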